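# A SHARP DOUBLY LOGARITHMIC CONDITION ON THE RESOLVENT PARAMETERS FOR WEAK CONVERGENCE IN SYSTEMS OF EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mann's iteration, with weights bounded away from 1, for a product of $m\ge2$ resolvents of maximal monotone operators with a common zero in a Hilbert space. As in an algorithm of Jung, all resolvents share one parameter $r_n$. Let $\{\rho_n\}$ be nonincreasing and $\{R_n\}$ nondecreasing, with $0<\rho_n\le R_n$. We prove that the iterates converge weakly for all such operators and all $r_n\in[\rho_n,R_n]$ if and only if $\inf\rho_n>0$ or $R_n/\rho_n=O((\log\log n)^2)$. The counterexample consists of an equilibrium problem and a minimization problem on the same bounded closed convex set. It shows that the Brézis–Lions condition $\sum r_n^2=\infty$ does not suffice for two general resolvents.

*Key words and phrases.* equilibrium problem, maximal monotone operator, product of resolvents, weak convergence, counterexample.

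## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem for $\Theta:C\times C\to\mathbb R$ asks for $x\in C$ with $\Theta(x,y)\ge0$ for all $y\in C$. Its solution set is $EP(\Theta)$. The usual hypotheses are, for $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The resolvent of $\Theta$ with parameter $r>0$ sends $x\in H$ to the point $u\in C$ such that
$$\Theta(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

In 2007, Tada and Takahashi [13] obtained weak convergence by combining this resolvent with a nonexpansive mapping. In 2015, Jung [8] considered
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{r_n}F_{r_n}K_{r_n}x_n,\tag{1.2}$$
where $K_r$, $F_r$ and $T_r$ are the resolvents of the bifunctions
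$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x),\qquad\langle Fx,y-x\rangle,\qquad\langle x-Tx,y-x\rangle.$$
Here $B,F:C\to H$ are continuous and monotone, $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and $T:C\to C$ is continuous and pseudocontractive. He proved weak convergence to a common solution, if one exists, when $\alpha_n\in[a,b]\subset(0,1)$ and $\liminf r_n>0$. His argument carries over to
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J^m_{r_n}\cdots J^1_{r_n}x_n,\qquad J^i_r=(I+rA_i)^{-1},\tag{1.3}$$
for any maximal monotone operators $A_1,\dots,A_m$ with a common zero, and hence to any finite system of equilibrium problems.

For one resolvent and $\alpha_n=0$, the condition $\liminf r_n>0$ goes back to Rockafellar [11]. In 1978, Brézis and Lions [4] weakened it to $\sum r_n^2=\infty$. Two resolvents were studied by Bauschke, Combettes and Reich [1] with a fixed parameter, and by Boikanyo and Moroşanu [3] with variable parameters. The recent preprint [15] gives thresholds for vanishing parameters in viscosity schemes. Those thresholds compare $r_n$ with the viscosity weight, which is absent from (1.3).

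In this paper, we determine all monotone bounds $\rho_n\le r_n\le R_n$ that guarantee weak convergence of (1.3) for $m\ge2$. Apart from Jung's case $\inf\rho_n>0$, they are exactly those with
$$R_n/\rho_n=O\big((\log\log n)^2\big).\tag{1.4}$$
For bounded parameters, the hypothesis $\liminf r_n>0$ in (1.3) can therefore be weakened to $r_n\ge c(\log\log n)^{-2}$, and this order is optimal. Without an upper bound, no lower bound tending to zero is sufficient.

The proofs explain the form of (1.4). A run of $N$ steps contains about $\log\log N$ time scales, each a fixed power of the preceding one. On each scale, oscillation of $r_n$ can speed up the orbit, at the price of a decrease of about $\sqrt{\rho_N/R_N}$ in its squared distance to a solution. Divergence requires paying this price on all scales, infinitely often.

The sufficiency part applies to (1.2). The counterexample is (1.2) with the variational inequality replaced by the minimization of a continuous affine function on $C$. It does not show that (1.4) is necessary for the narrower class of data in [8]. Within that class, we show by a linear example that no lower bound tending to zero suffices once the three resolvents have separate parameters.

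## 2. Preliminaries and lemmas

We put $\beta_n=1-\alpha_n\in(0,1]$ and $\Omega=\bigcap_iA_i^{-1}0$. The notation $a\lesssim a'$ means $a\le ca'$. The constant $c$ is absolute in this section and depends only on $\sup\alpha_n$ in the next.

**Lemma 2.1** ([5, 14]). *If $\Theta$ satisfies* (A1)–(A4)*, then (1.1) has a unique solution, and it equals $(I+rA)^{-1}x$ for a maximal monotone operator $A$, independent of $r$, with $A^{-1}0=EP(\Theta)$.*

The three bifunctions in (1.2) satisfy (A1)–(A4), so (1.2) is a case of (1.3).

For $x\in H$ and $r>0$, let
$$x^0=x,\qquad x^i=J_r^ix^{i-1},\qquad a^i=\frac{x^{i-1}-x^i}{r}\in A_ix^i.\tag{2.1}$$
Put $S_rx=x^m$, $|a|^2=\sum_i\|a^i\|^2$ and $d_r(x)=r|a|$. The mapping $S_r$ is nonexpansive, and firm nonexpansivity of the factors gives
$$\|S_rx-p\|^2\le\|x-p\|^2-d_r(x)^2,\quad p\in\Omega.\tag{2.2}$$

Comparing resolvent iterations with a flow is a classical device; see [10]. In the next lemma the parameter of the flow is the geometric mean of the two bounds.

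**Lemma 2.2.** *Let $\{x_n\}$ satisfy (1.3), with $\rho\le r_n\le R$ for $k\le n<l$. Put $\Lambda=R/\rho$, $s=\sqrt{\rho R}$ and $\tau=\sum_{n=k}^{l-1}\beta_nr_n$. If $p\in\Omega$ and $\|x_k-p\|\le M$, then there is $y\in H$ with*
$$d_s(y)^4\le\frac{4mM^4s}{\tau},\qquad\|x_l-y\|^2\le6m^2\sqrt\Lambda\sum_{n=k}^{l-1}\beta_nd_{r_n}(x_n)^2.$$

*Proof.* Solve $\dot y=(S_sy-y)/s$ with $y(0)=x_k$. We show that $y(\tau)$ has both properties.

By (2.2),
$$2\langle\dot y,y-p\rangle\le\tfrac1s\big(\|S_sy-p\|^2-\|y-p\|^2\big)\le-\tfrac1sd_s(y)^2.$$
Hence $\int_0^\tau d_s(y)^2\le sM^2$ and $d_s(y)^2\le2sM\|\dot y\|$. Also $\|\dot y\|^2\le md_s(y)^2/s^2$, and $\|\dot y\|$ is nonincreasing because $I-S_s$ is monotone. Thus $\tau\|\dot y(\tau)\|^2\le mM^2/s$, which gives the first inequality.

Let $x(\cdot)$ run through $x_k,\dots,x_l$, moving linearly from $x_n$ to $x_{n+1}$ in time $\beta_nr_n$. On this segment write $r=r_n$. Let $(x^i,a^i)$ and $(y^i,\bar a^i)$ be given by (2.1) for $(x_n,r)$ and $(y(t),s)$, respectively. Then $\dot x=-\sum a^i$, $\dot y=-\sum\bar a^i$, and
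$$\|x^i-x\|\le\sqrt m\,r|a|,\qquad\|y^i-y\|\le\sqrt m\,s|\bar a|,$$
$$\sum_i\langle\bar a^i,y^i-y\rangle=-s\sum_{j\le i}\langle\bar a^i,\bar a^j\rangle\le-\frac s2|\bar a|^2.$$
Since $\langle a^i-\bar a^i,x^i-y^i\rangle\ge0$, we obtain
$$\begin{aligned}\frac d{dt}\|x-y\|^2&\le2\sum_i\langle a^i-\bar a^i,(x^i-x)-(y^i-y)\rangle\\&\le2mr|a|^2+2m(r+s)|a||\bar a|-s|\bar a|^2\\&\le\Big(2m+m^2\frac{(r+s)^2}{rs}\Big)r|a|^2\le6m^2\sqrt\Lambda\,r|a|^2.\end{aligned}$$
Integration gives the second inequality. □

Prescribing an orbit and then finding an operator that produces it is an idea of Genel and Lindenstrauss [6]. Bauschke and Tung [2] recently carried it out by sampling a curve with a given kernel of inner products. The following version tolerates errors and produces explicit bifunctions.

**Lemma 2.3.** *Let $H_0,H_1$ be separable Hilbert spaces. Let $p_n,v_n\in H_0$, $c_n\in H_1$, $r_n>0$ and $\varepsilon_n\ge0$ satisfy $\|p_n\|\le1$ and the following conditions.*

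(a) *For all $n,l$, we have $\langle v_n,p_n\rangle\le\varepsilon_n$ and*
$$\langle v_n,p_l\rangle+\langle v_l,p_n\rangle+(r_n+r_l)\langle c_n,c_l\rangle+\varepsilon_n+\varepsilon_l\ge0.$$

(b) *The numbers $\mu_n=r_n\sup_l|\langle c_n,c_l\rangle|$ are finite, and $\mu_n+\|v_n\|+\varepsilon_n\to0$.*

(c) *We have $\sum E_n\le1/100$, where*
$$E_n=r_n\varepsilon_n+r_n^2\big(\|v_n\|^2+\|c_n\|^2\big)+\|p_{n+1}-p_n-\beta_nr_nv_n\|.$$

*Then there are a bounded closed convex set $C\subset H_0\oplus H_1\oplus\ell^2$ containing $0$ and $p_1$, a continuous antisymmetric bifunction $\Theta$ on $C$ that is affine in each variable, and a continuous affine function $\psi:C\to\mathbb R$ such that:*

(i) *$0\in EP(\Theta)$, and $0$ minimizes $\psi$;*

(ii) *if $m=2$, $x_1=p_1$, and $J^1_r,J^2_r$ are the resolvents of $\Theta(x,y)$ and $\psi(y)-\psi(x)$, then (1.3) gives $\|x_n-p_n\|\le1/4$ for all $n$.*

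*Proof.* Let $\{\delta_n\}$ be the standard basis of $\ell^2$ and $\eta_n=2^{-n}/10$. Define
$$w_n=p_n+r_nc_n+\eta_n\delta_n,\qquad\lambda_n(y)=\frac{\langle y,\delta_n\rangle}{\eta_n},\qquad\ell_n(y)=-\langle v_n+c_n,y\rangle-\varepsilon_n.$$
Condition (a) gives
$$\ell_n(w_l)+\ell_l(w_n)\le0.\tag{2.3}$$
Let $C$ be the closed convex hull of $0$ and all the points $p_n,w_n$. Inequalities between continuous affine functions on $C$ can be checked at these points. In particular, $\lambda_n\ge0$ and $\sum\lambda_n\le1$ on $C$.

Put $g_n(y)=\ell_n(y)-\sum_{l\le n}\lambda_l(y)\ell_n(w_l)$. This function vanishes at $w_1,\dots,w_n$ and equals $\ell_n$ at the other generating points. Hence
$$\sup_C|g_n|\le\|v_n\|+\varepsilon_n+\sup_{l>n}\mu_l\to0.$$
Consequently the series
$$\Theta(x,y)=\sum_n\big(\lambda_n(x)g_n(y)-\lambda_n(y)g_n(x)\big),\qquad\psi(y)=\sum_n\mu_n\lambda_n(y)$$
converge uniformly, and their sums have the stated continuity, antisymmetry and affinity. Assertion (i) follows from $\Theta(0,y)=\sum\varepsilon_n\lambda_n(y)\ge0$ and $\psi\ge0=\psi(0)$.

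Next,
$$\Theta(w_n,y)\ge\ell_n(y),\qquad\psi(y)\ge\langle c_n,y\rangle\quad(y\in C),\qquad\psi(p_n)=0.\tag{2.4}$$
The first inequality is an equality at $0$, at every $p_l$, and at $w_l$ for $l>n$. At $w_l$ its left side is $-\ell_l(w_n)$ for $l<n$ and $0$ for $l=n$, so it follows from (2.3). The other two assertions follow from the definitions.

To prove (ii), fix $n$ and write $r=r_n$, $u=J_r^1x_n$, $z=J_r^2u$ and
$$\Delta_n=x_n-p_n,\qquad P_1=x_n-u+r(v_n+c_n),\qquad P_2=u-z-rc_n.$$
Test the two resolvent inequalities at $w_n$ and $p_n$, respectively. By (2.4),
$$\langle P_1,u-w_n\rangle\ge r\ell_n(w_n)\ge-2r\varepsilon_n-r^2\|c_n\|^2,\qquad\langle P_2,z-p_n\rangle\ge0.$$
Here $u-w_n=\Delta_n-P_1+rv_n-\eta_n\delta_n$ and $z-p_n=\Delta_n-P_1-P_2+rv_n$. Adding, we get
$$\begin{aligned}2\langle P_1+P_2,\Delta_n\rangle\ge{}&\|P_1+P_2\|^2+\|P_1\|^2-2\langle P_1,rv_n-\eta_n\delta_n\rangle\\&+\|P_2\|^2-2\langle P_2,rv_n\rangle-4r\varepsilon_n-2r^2\|c_n\|^2\\\ge{}&\|P_1+P_2\|^2-4E_n-\eta_n^2.\end{aligned}$$
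Since $x_{n+1}-p_n-\beta_nrv_n=\Delta_n-\beta_n(P_1+P_2)$, it follows that
$$\|\Delta_{n+1}\|\le\big(\|\Delta_n\|^2+4E_n+\eta_n^2\big)^{1/2}+E_n.$$
By induction,
$$\|\Delta_n\|\le\Big(\sum_{l<n}(4E_l+\eta_l^2)\Big)^{1/2}+\sum_{l<n}E_l\le\sqrt{0.05}+0.01<\tfrac14.\qquad□$$

The last lemma provides a curve that leaves one unit vector on the time scale $q^{11}$ and arrives at another on the shorter scale $q^9$. It modulates the isometric dilation of the semigroup $\exp(-\kappa t)$ (see [12]) by random signs, whose small autocorrelations are classical [9]. Dots denote right derivatives.

**Lemma 2.4.** *There is $q_*\ge2^{10}$ with the following property. Let $q\ge q_*$, $\kappa=q^{-11}$ and $D_q=q^{12}+\frac\pi2q^9$, and let $e,e'$ be orthonormal. Then there are a function $\sigma:[0,D_q]\to[-1,1]$ and a continuous curve $X$ in the closed unit ball of $\mathbb Re\oplus\mathbb Re'\oplus L^2(0,\infty)$, with $X(0)=e$ and $X(D_q)=e'$, such that:*

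(i) *$|\sigma(t)|=1$ whenever $\operatorname{dist}(t,q^8\mathbb Z)\ge q^7$;*

(ii) *$X$ is $C^2$ on $[0,q^{12}]$ and on $[q^{12},D_q]$, with $\|\dot X\|\lesssim q^{-7}$ and $\|\ddot X\|\lesssim q^{-14}$;*

(iii) *$\langle X,e\rangle\ge0$ and $\langle\dot X,e\rangle\ge-2\kappa$, while $\langle X,e'\rangle$ is nondecreasing and vanishes on $[0,q^{12}]$;*

(iv) *for $t,t'\in[0,D_q)$, we have $\langle\dot X(t),X(t)\rangle\le\varepsilon(t)$ and*
$$\langle\dot X(t),X(t')\rangle+\langle X(t),\dot X(t')\rangle\ge-4\kappa\exp(-\kappa(t+t'))\mathbf 1_{\{\sigma(t)\sigma(t')<0\}}-\varepsilon(t)-\varepsilon(t'),$$
*where*
$$\varepsilon(t)=2\kappa\exp(-\kappa t)(1-|\sigma(t)|)+3q^{-19/2}\mathbf 1_{\{t\ge q^{12}\}}.$$

*Proof.* Let $M=\lceil2q^4\rceil$. Take independent uniform signs $\sigma_0,\dots,\sigma_{M-1}$, and put $\sigma_i=0$ for $i\ge M$. For fixed $d\ge1$, the products $\sigma_i\sigma_{i+d}$ with $i+d<M$ are independent uniform signs. By Hoeffding's inequality [7], a sum of at most $M$ such signs exceeds $q^{5/2}$ in modulus with probability at most $2\exp(-q^5/(2M))$. A union bound over at most $M^2$ sums shows that, for large $q$, we can fix the signs so that
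$$\Big|\sum_{0\le i<k}\sigma_i\sigma_{i+d}\Big|\le q^{5/2},\quad\forall k,d\ge1.\tag{2.5}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,q^8)$ and equal to $1$ on $[q^7,q^8-q^7]$, with $|\chi'|\lesssim q^{-7}$ and $|\chi''|\lesssim q^{-14}$. Define
$$\sigma(t)=\sum_{i\ge0}\sigma_i\chi(t-iq^8),\qquad f(t)=\sqrt{2\kappa}\exp(-\kappa t)\sigma(t),$$
$$\Xi(t)=\exp(-\kappa t)e+f(t-\cdot)|_{(0,\infty)},\qquad\theta(t)=q^{-9}\max\{t-q^{12},0\},$$
$$X(t)=\cos\theta(t)\,\Xi(t)+\sin\theta(t)\,e'.$$
The kernel
$$G(t,t')=\langle\Xi(t),\Xi(t')\rangle=\exp(-\kappa(t+t'))+\int_0^\infty f(t-u)f(t'-u)\,du$$
satisfies
$$(\partial_t+\partial_{t'})G=-2\kappa\exp(-\kappa(t+t'))\big(1-\sigma(t)\sigma(t')\big).\tag{2.6}$$
Property (i) is clear. Integrating (2.6) along the diagonal and using (i), we get
$$0\le1-G(t,t)\lesssim q^{-1},\quad0\le t\le D_q.\tag{2.7}$$
In particular $\|X\|\le1$ and $|G|\le1$. Properties (ii) and (iii) follow by differentiation, using $q^{-9}\exp(-q)\le\kappa$.

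We claim that
$$|G(t,t')|\le3q^{-1/2}\quad\text{if }t\ge q^{12}\text{ and }h:=t-t'\ge q^8.\tag{2.8}$$
In the integral $\int_0^U\sigma(u)\sigma(u+h)\,du$, write $u=iq^8+y$ with $0\le y<q^8$. For fixed $y$, the sum over $i$ is a sum in (2.5), with $d=\lfloor(y+h)/q^8\rfloor$, multiplied by a number in $[0,1]$. So the integral has modulus at most $q^{21/2}$ for every $U\ge0$. The second mean value theorem now gives
$$\Big|\int_0^{t'}f(u)f(u+h)\,du\Big|\le2\kappa q^{21/2}=2q^{-1/2}.$$
Since $\exp(-\kappa t)\le\exp(-q)$, (2.8) follows.

Write $\theta=\theta(t)$ and $\theta'=\theta(t')$, and assume $t\ge t'$. The left side of the displayed inequality in (iv) equals $\cos\theta\cos\theta'\,(\partial_t+\partial_{t'})G+Z$, where
$$Z=\begin{cases}0,&t<q^{12},\\-q^{-9}G\sin\theta,&t'<q^{12}\le t,\\q^{-9}(1-G)\sin(\theta+\theta'),&q^{12}\le t'.\end{cases}$$
In the middle case, either (2.8) applies or $\sin\theta\le q^{-1}$. Thus $Z\ge-3q^{-19/2}\mathbf 1_{\{t\ge q^{12}\}}$ in all cases. In (2.6), the factor $1-\sigma(t)\sigma(t')$ is at most $2$. When $\sigma(t)\sigma(t')\ge0$, it is at most $(1-|\sigma(t)|)+(1-|\sigma(t')|)$. This proves the displayed inequality.

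Finally, for $t=t'$, (2.6) is nonpositive and (2.7) gives $Z\lesssim q^{-10}\mathbf 1_{\{t\ge q^{12}\}}$. Hence $\langle\dot X,X\rangle\le\varepsilon$ for large $q$. □

## 3. Iterative algorithms

The following assumptions are in force in this section:

- $\{\alpha_n\}$ is a given sequence in $[0,b]$, where $b<1$;
- $\{\rho_n\}$ is a nonincreasing sequence of positive numbers;
- $\{R_n\}$ is a nondecreasing sequence with $R_1\ge\rho_1$.

**Algorithm 3.1.** Given maximal monotone operators $A_1,\dots,A_m$ with $\Omega\ne\emptyset$ and a point $x_1\in H$, choose $r_n\in[\rho_n,R_n]$ and set
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J^m_{r_n}\cdots J^1_{r_n}x_n,\quad n\ge1.$$

**Theorem 3.1.** *If $\inf\rho_n>0$ or (1.4) holds, then every sequence generated by Algorithm 3.1 converges weakly to a point of $\Omega$.*

*Proof.* **Step 1.** We reduce the assertion to an approximation property. For $p\in\Omega$, (2.2) gives
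$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta_nd_{r_n}(x_n)^2.$$
So $\lim\|x_n-p\|$ exists and $\sum\beta_nd_{r_n}(x_n)^2<\infty$. It suffices to find $\bar a_N^i\in A_iy_N^i$ with
$$\|x_N-y_N^i\|\to0,\qquad\bar a_N^i\to0\qquad(1\le i\le m).\tag{3.1}$$
Indeed, the graph of each $A_i$ is sequentially weakly-strongly closed. All weak cluster points then lie in $\Omega$, and Opial's argument, as in [8], shows that there is only one.

If $\inf\rho_n>0$, the points (2.1) for $(x_N,r_N)$ satisfy (3.1). This is Jung's case. From now on we assume (1.4).

**Step 2.** We find a window on which the orbit is close to the flow. Let $N$ be large, $\Lambda=R_N/\rho_N$ and $s=\sqrt{\rho_NR_N}$. Put $L_j=2^{6^j}$, and let $\nu$ be the largest integer with $L_{2\nu}\le N/2$. Then $\nu\sim\log\log N/(2\log6)$, so $\sqrt\Lambda=O(\nu)$.

The $\nu$ windows $[N-L_{j+1},N-L_j)$, $\nu\le j<2\nu$, are disjoint and lie in $[N/2,N)$. On one of them, say $[N-L^6,N-L)$, the sum of $\beta_nd_{r_n}(x_n)^2$ is $o(1/\nu)$. Apply Lemma 2.2 to this window, where $\tau\ge(1-b)\rho_NL^6/2$. We obtain $y_N$ with
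$$\|x_{N-L}-y_N\|\to0,\qquad d:=d_s(y_N)=O(\Lambda^{1/8}L^{-3/2}).$$

**Step 3.** We prove (3.1). Let $(y_N^i,\bar a_N^i)$ be given by (2.1) for $(y_N,s)$. Since $J_r^i(y_N^i+r\bar a_N^i)=y_N^i$, for $r\le R_N$ we have
$$\|J_r^iy_N-y_N\|\le2\|y_N-y_N^i\|+r\|\bar a_N^i\|\le(2\sqrt m+\sqrt\Lambda)d.$$
By nonexpansivity, the last $L$ steps give
$$\|x_N-y_N\|\le\|x_{N-L}-y_N\|+mL(2\sqrt m+\sqrt\Lambda)d=o(1)+O(\Lambda^{5/8}L^{-1/2}).$$
This tends to zero, because $\Lambda=O(\nu^2)$ and $L\ge2^{6^\nu}$. Likewise $\|y_N^i-y_N\|\le\sqrt m\,d\to0$ and $\|\bar a_N^i\|\le d/s\le d\sqrt\Lambda/R_1\to0$. □

The main result is the converse.

**Theorem 3.2.** *Suppose that*
$$\rho_n\to0\quad\text{and}\quad\limsup_{n\to\infty}\frac{R_n}{\rho_n(\log\log n)^2}=\infty.\tag{3.2}$$
*Then there are a bounded closed convex set $C$ in a separable Hilbert space, a continuous antisymmetric bifunction $\Theta$ on $C$ that is affine in each variable, and a continuous affine function $\psi:C\to\mathbb R$ such that:*

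(i) *$0\in EP(\Theta)\cap\operatorname{argmin}_C\psi$;*

(ii) *for some $x_1\in C$ and $r_n\in[\rho_n,R_n]$, Algorithm 3.1 with the two resolvents of $\Theta(x,y)$ and $\psi(y)-\psi(x)$ does not converge weakly.*

*Proof.* We construct data for Lemma 2.3. Let $H_0$ be the orthogonal sum of the lines spanned by unit vectors $e$, $\bar e_k$, $e_{k,j}$ $(k,j\ge1)$ and of countably many copies of $L^2(0,\infty)$. Let $H_1$ have the orthonormal basis $\xi_k,\xi_{k,j}$ $(k,j\ge1)$. A small number $\eta>0$, depending only on $b$, will be fixed in Step 5.

**Step 1.** We define $p_n,v_n,r_n$ in rounds $k=1,2,\dots$. Round $k$ starts at an index $n_k$, with $n_1=1$. It opens with a *pause*:
$$p_n=\bar e_k,\qquad v_n=0,\qquad r_n=\rho_1\qquad(n_k\le n<N).$$
To specify $N=N_k$, put
$$\rho=\rho_N,\qquad\Lambda=R_N/\rho_N,\qquad Q=Q_k=\rho^{-1/6},\qquad\zeta_k=\xi_k+2\sum_{i<k}Q_i^2\xi_i.$$
The vector $\zeta_k$ depends only on earlier rounds. By (3.2), we can choose $N>\max\{n_k,16\}$ so that
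$$Q\ge\max\{q_*,\|\zeta_k\|^2\},\qquad\sum_{n<N}r_n\le N^2,\qquad Q^{-1/2}+\frac{\log\log N}{\sqrt\Lambda}+N^{-3}\le\eta2^{-k}.\tag{3.3}$$
In particular, $\{Q_k\}$ increases to infinity and
$$2Q_i^2\le\langle\zeta_i,\zeta_k\rangle\le3Q_i^2\qquad(i<k).\tag{3.4}$$

Let $q_1=Q$ and $q_{j+1}=q_j^{11/10}$. Let $\nu$ be the least $j\ge2$ with $q_j\ge N$. Then
$$\nu\lesssim\log\log N,\qquad\sum_jq_j^{-1/2}\lesssim Q^{-1/2}.\tag{3.5}$$
Write $e_\nu=\bar e_k$, $e_0=e$, and $e_j=e_{k,j}$ for $0<j<\nu$. Form a path $Y$ by running the following *stages* in the order $\nu,\nu-1,\dots,0$.

- Stage $j\ge1$ is the curve of Lemma 2.4 from $e_j$ to $e_{j-1}$, with $q=q_j$ and a new copy of $L^2(0,\infty)$.
- Stage $0$ is the arc $\cos(Q^{-10}t)e+\sin(Q^{-10}t)\bar e_{k+1}$, $0\le t\le\frac\pi2Q^{10}$.

After stage $0$, $Y$ stays at $\bar e_{k+1}$. A time at which two stages meet is assigned to the later stage.

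We sample $Y$ by setting $\tau_N=0$ and, for $n\ge N$,
$$p_n=Y(\tau_n),\qquad v_n=\dot Y(\tau_n)/\rho,\qquad r_n=\rho h_n,\qquad\tau_{n+1}=\tau_n+\beta_nh_n.$$
To define $h_n$, let $t_n$ be the local time of $\tau_n$ in its stage. Put
$$h_n=\Lambda_j:=\min\{\Lambda,q_j\}$$
if this is a stage $j\ge1$ and its function $\sigma$ satisfies $\sigma(t_n)>0$. Otherwise put $h_n=1$. The first index at which $\tau_n$ reaches or passes the end of stage $0$ is $n_{k+1}$, and the next round starts there.

For $N\le n<n_{k+1}$ we have $r_n\in[\rho_N,R_N]\subset[\rho_n,R_n]$. The value $\rho_1$ used in the pauses is also admissible.

**Step 2.** We define $c_n$ and $\varepsilon_n$. In stage $j\ge1$ of round $k$, with the quantities $\kappa$ and $\varepsilon(\cdot)$ of that stage, put
$$c_n'=\frac{2\sqrt\kappa\exp(-\kappa t_n)}{\rho\,h_n^{1/2}\Lambda_j^{1/4}}\,\xi_{k,j},\qquad\varepsilon_n'=\frac{\varepsilon(t_n)}\rho.$$
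For all other indices put $c_n'=0$ and $\varepsilon_n'=0$.

Let $V_k$ consist of the indices of round $k$ that lie in stage $0$, or in stage $1$ with $t_n\ge Q^{12}$. Put $c_n''=\zeta_k$ for $n\in V_k$, and $c_n''=0$ outside $\bigcup_kV_k$. Finally, set
$$c_n=c_n'+c_n'',\qquad\varepsilon_n''=\sum_{k:\,N_k>n}2N_k^{-5},\qquad\varepsilon_n=\varepsilon_n'+\varepsilon_n''.$$
All coordinates of all $c_n$ are nonnegative.

**Step 3.** We verify condition (a). The inequality $\langle v_n,p_n\rangle\le\varepsilon_n$ follows from Lemma 2.4(iv), since its left side vanishes in the pauses and in stage $0$. Let $n\le l$ and $\Gamma=\langle v_n,p_l\rangle+\langle v_l,p_n\rangle$.

If $n$ and $l$ lie in the same pause or the same stage $0$, then $\Gamma=0$. Suppose that they lie in the same stage $j\ge1$. When $\sigma(t_n)\sigma(t_l)<0$, one of $h_n,h_l$ is $\Lambda_j$ and the other is $1$, so
$$(r_n+r_l)\langle c_n',c_l'\rangle\ge\frac{4\kappa}\rho\exp(-\kappa(t_n+t_l)).$$
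Thus (a) follows from Lemma 2.4(iv), whatever the signs. This is where the oscillation of $r_n$ is used.

Now let $n$ and $l$ lie in different pieces, where a piece is a pause or a stage. Two pieces share at most one endpoint. If they share none, then $\Gamma=0$. If they share $g$, then
$$\Gamma=\langle v_n,g\rangle\langle p_l,g\rangle+\langle v_l,g\rangle\langle p_n,g\rangle,\qquad\langle p_n,g\rangle,\langle p_l,g\rangle\in[0,1].$$
There are three cases, and in each we use Lemma 2.4(iii).

*Case 1: $n$ and $l$ lie in stages $j$ and $j-1$ of one round.* Here $\langle v_n,g\rangle\ge0$ and $\langle v_l,g\rangle\ge-2q_j^{-10}/\rho$. For $j\ge2$ this uses $q_{j-1}^{11}=q_j^{10}$. Moreover, $\langle p_n,g\rangle=0$ unless $t_n\ge q_j^{12}$. Hence $\Gamma\ge-\varepsilon_n'$.

*Case 2: $g=\bar e_k$.* Here $n<N_k$ and $\langle v_n,g\rangle\ge0$. With the parameters of round $k$, we have $\langle v_l,g\rangle\ge-2q_\nu^{-11}Q^6\ge-2N_k^{-5}$. Hence $\Gamma\ge-\varepsilon_n''$.

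*Case 3: $g=e$, and $n,l$ lie in rounds $i<k$.* Then $\Gamma=0$ unless $n\in V_i$ and $l\in V_k$. In that event $\Gamma\ge-Q_i^{-4}-Q_k^{-4}\ge-2Q_i^{-4}$, while (3.4) gives $r_n\langle c_n,c_l\rangle\ge Q_i^{-6}\cdot2Q_i^2=2Q_i^{-4}$.

This proves (a).

**Step 4.** We verify condition (b). In round $k$ we have $\|v_n\|\lesssim Q^{-1}$ and $\varepsilon_n'\lesssim Q^{-3}$. Also $\varepsilon_n''\to0$. Since $1\le h_n\le\Lambda_j$ in stage $j\ge1$, we have $r_n\langle c_n',c_l'\rangle\le4Q^{-5}$ for every $l$. On $V_k$ we have $r_n\le Q^{-5}$, so (3.3) and (3.4) give $r_n\langle c_n'',c_l''\rangle\le3Q^{-3}$. Hence $\mu_n\le7Q_k^{-3}$ in round $k$, and (b) follows.

**Step 5.** We verify condition (c). Fix a stage $j\ge1$ and write $q=q_j$. The sums in this paragraph run over that stage. Since $h_n\le q$ and $\tau_{n+1}-\tau_n\ge(1-b)h_n$,
$$\sum_{t_n\in I}h_n\lesssim|I|\quad\text{for every interval }I\text{ with }|I|\ge q.$$
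Together with Lemma 2.4(i) and (ii), this gives
$$\begin{aligned}\sum r_n\varepsilon_n'&=\sum h_n\varepsilon(t_n)\lesssim\kappa q^7\sum_{i\ge0}\exp(-iq^{-3})+q^9q^{-19/2}\lesssim q^{-1/2},\\\sum r_n^2\|c_n'\|^2&=4\Lambda_j^{-1/2}\sum h_n\kappa\exp(-2\kappa t_n)\lesssim\Lambda^{-1/2}+q^{-1/2},\\\sum r_n^2\|v_n\|^2&\lesssim q^{-14}\sum h_n^2\lesssim q^{-1}.\end{aligned}$$
Taylor's formula gives $\|p_{n+1}-p_n-\beta_nr_nv_n\|\lesssim q^{-14}h_n^2$, except for at most two steps, which cross the local time $q^{12}$ or the end of the stage. Each exceptional step has length at most $q$, which is less than the duration of the next stage. Along it, $\|\dot Y\|\lesssim q^{-70/11}$. So these defects also have sum $\lesssim q^{-1}$.

Stage $0$ contains $\lesssim Q^{10}$ indices, all with $h_n=1$. Its terms $r_n^2\|v_n\|^2$ and its defects have sum $\lesssim Q^{-10}$. There are no defects in the pauses. The remaining terms satisfy
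$$\sum_{n\in V_k}r_n^2\|c_n''\|^2\lesssim Q^{-12}\,(Q\cdot Q^9+Q^{10})\,Q\lesssim Q^{-1},$$
$$\sum_{n\ge1}r_n\varepsilon_n''=\sum_k2N_k^{-5}\sum_{n<N_k}r_n\le2\sum_kN_k^{-3}.$$
Summing over stages and rounds, and using (3.5) and (3.3), we obtain
$$\sum_nE_n\lesssim\sum_k\Big(Q_k^{-1/2}+\sqrt{\rho_{N_k}/R_{N_k}}\,\log\log N_k+N_k^{-3}\Big)\le\eta.$$
The implied constant depends only on $b$, so a sufficiently small $\eta$ gives (c).

**Step 6.** We show that the iterates diverge. Lemma 2.3 provides $C,\Theta,\psi$ satisfying (i), with $\|x_n-p_n\|\le1/4$. In every round, $\langle p_{n_k},e\rangle=0$. At the first index of stage $0$ we have $t_n\le Q$, and so $\langle p_n,e\rangle\ge\cos(Q^{-9})\ge3/4$. Thus $\langle x_n,e\rangle\le1/4$ infinitely often and $\langle x_n,e\rangle\ge1/2$ infinitely often. □

Taking $A_i=0$ for $i\ge3$ in the counterexample, we obtain the following characterization.

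**Corollary 3.3.** *Let $m\ge2$. Algorithm 3.1 converges weakly in every Hilbert space, for all maximal monotone operators with a common zero, all starting points and all $r_n\in[\rho_n,R_n]$, if and only if $\inf\rho_n>0$ or $R_n/\rho_n=O((\log\log n)^2)$.*

**Corollary 3.4.** (i) *If $\{r_n\}$ is bounded and $\liminf r_n(\log\log n)^2>0$, then (1.3), and in particular (1.2), converges weakly to a common solution whenever one exists.*

(ii) *If $\liminf\rho_n(\log\log n)^2=0$, then weak convergence fails for some pair of equilibrium problems with a common solution and some $r_n\in[\rho_n,\rho_1]$.*

(iii) *If $\rho_n\to0$, however slowly, then it fails for some such pair and some $r_n\ge\rho_n$.*

*Proof.* For (i), use Theorem 3.1 with $\rho_n=\min_{k\le n}r_k$ and $R_n=\max_{k\le n}r_k$. For (ii) and (iii), use Theorem 3.2 with $R_n=\rho_1$ and $R_n=n\rho_1$, respectively. □

Corollary 3.4(i) depends on Jung's use of one parameter for all three resolvents.

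**Proposition 3.5.** *Let $C=H=\ell^2$, $\Theta=0$ and $\varphi=0$. There are bounded linear monotone mappings $B,F$ and a bounded linear pseudocontractive mapping $T$ with the following property. Whenever $\rho_n\to0$, the iteration*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{t_n}F_{s_n}K_{r_n}x_n$$
*fails to converge weakly for some $x_1$ and some $r_n,s_n,t_n\in[\rho_n,3\rho_1]$.*

*Proof.* Let $e_0,e_1,\dots$ be the standard basis. Let $W_je_j=e_{j+1}$ and $W_je_{j+1}=-e_j$, with $W_j$ zero on the other basis vectors. Put
$$B=\sum_{j\text{ even}}2^{-j}W_j,\qquad F=\sum_{j\text{ odd}}2^{-j}W_j,\qquad T=I+B+F.$$
Then $B$, $F$ and $I-T$ are skew. Let $x$ be a unit vector in $\operatorname{span}\{e_j,e_{j+1}\}$, and let $r,s,t\le3\rho\le3\rho_1$. The identity $(I+rA)^{-1}=I-rA+r^2(I+rA)^{-1}A^2$ gives
$$T_tF_sK_rx=x+(t-r)Bx+(t-s)Fx+O(\rho^24^{-j}).$$
Constants in this proof depend only on $\rho_1$ and $b$.

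Take $t=2\rho$. For even $j$ take $s=2\rho$ and $r\in\{\rho,3\rho\}$, and for odd $j$ exchange the roles of $r$ and $s$. One step then rotates $x$ in its plane through the angle $\pm\beta_n\rho2^{-j}$, with error $O(\rho^24^{-j})$. The steps are nonexpansive, so errors add. Hence $O(2^j/\rho)$ steps carry $e_j$ to $e_{j+1}$, or back, with error $O(\rho2^{-j})$. Any basis vector can therefore be carried to any other with error $O(\rho)$. A waiting step, with $r=s=t=\rho_1$, moves $e_j$ by $O(4^{-j})$.

Choose integers $N_k$, and then $j_k\ge1$, with $\sum_k(\rho_{N_k}+N_k4^{-j_k})$ sufficiently small. Start at $e_{j_1}$. In round $k$, wait until the index is at least $N_k$. Then travel to $e_0$ and on to $e_{j_{k+1}}$ with $\rho=\rho_{N_k}$. The total error is less than $1/4$, so $\langle x_n,e_0\rangle$ does not converge. □

**Remark 3.6.** 1) Theorem 3.2 allows $\alpha_n=0$. For one resolvent, the theorem of Brézis and Lions [4] covers every sequence with $r_n\ge n^{-1/2}$. For two, even $(\log\log n)^{-2-\epsilon}\le r_n\le1$ for all large $n$ is insufficient, whatever $\epsilon>0$.

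2) Corollary 3.3 concerns conditions on the size of the parameters. The parameters in Theorem 3.2 oscillate, and the theorem does not exclude faster decay under additional regularity assumptions on $\{r_n\}$ or on the operators.

## References

[1] H. H. Bauschke, P. L. Combettes, and S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal. **60** (2005), 283–301.

[2] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[3] O. A. Boikanyo and G. Moroşanu, *On the method of alternating resolvents*, Nonlinear Anal. **74** (2011), 5147–5160.

[4] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[5] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

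[6] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[7] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

[8] J. S. Jung, *Weak convergence theorems for generalized mixed equilibrium problems, monotone mappings and pseudocontractive mappings*, J. Korean Math. Soc. **52** (2015), 1179–1194.

[9] J. W. Moon and L. Moser, *On the correlation function of random binary sequences*, SIAM J. Appl. Math. **16** (1968), 340–343.

[10] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal. **17** (2010), 1113–1163.

[11] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[12] B. Sz.-Nagy and C. Foiaş, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.

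[13] A. Tada and W. Takahashi, *Weak and strong convergence theorems for a nonexpansive mapping and an equilibrium problem*, J. Optim. Theory Appl. **133** (2007), 359–370.

[14] S. Takahashi, W. Takahashi, and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. **147** (2010), 27–41.

[15] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint, arXiv:2612.09454, 2026.
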